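\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\two}[2]{[#1\,|\,#2]}

\title{Agreement Up to Three Grades:\\
Consistency and Strategy-Proofness in Peer Review}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsubsection*{Abstract}
A program committee has to turn the recommendations of several reviewers into one score per paper. It would like to respect unanimous verdicts, to score a paper strictly higher than any paper it strictly dominates, and to give no reviewer a reason to lie. Barcel\'o, Duarte, Rojas and Steifer showed that the first two requirements can be met by minimizing a loss function, and that no continuous method meets all three when recommendations range over an interval. We determine exactly when the conflict occurs: the three requirements are compatible if and only if the rating scale has at most three grades. On the full interval the last two already contradict each other, with no continuity assumption. On a finite scale such as $\{1,\dots,10\}$, however, the conflict disappears once unanimous verdicts may be altered by an arbitrarily small amount. On fine scales, every method that escapes in this way is close to the minimum or to the maximum of the recommendations. We also determine which $L(p,q)$ losses respect domination.

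\section{Introduction}

\paragraph{\underline{Context}.}
Reviewers who agree on the novelty and soundness of a paper may still disagree on its overall merit, because they weigh these criteria differently. Lee \cite{Lee} calls this commensuration bias. To reduce it, Noothigattu, Shah and Procaccia \cite{NSP} fit one monotonic mapping from criteria scores to recommendations by minimizing an $L(p,q)$ loss. They select the loss by means of three axioms: \emph{consensus} (a unanimous recommendation is kept), \emph{efficiency} (a paper with better recommendations does not get a lower score), and \emph{strategy-proofness} (misreporting does not pay). When reviewers agree on the criteria scores, only $L(1,1)$, which returns medians, satisfies all three.

A median can tie two papers even though one has strictly better recommendations. Barcel\'o, Duarte, Rojas and Steifer \cite{BDRS} introduced an axiom, \emph{consistency}, that forbids such ties. They proved that $L(p,p)$ satisfies consensus and consistency for $p>1$. They also proved that when recommendations range over $[0,10]$, every continuous method with these two properties can be manipulated.

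Their impossibility proof applies the intermediate value theorem, so it needs both a continuous method and a continuum of recommendations. It leaves open whether a discontinuous method avoids the trade-off, and whether there is any trade-off on the finite scales that review forms offer.

\paragraph{\underline{Our results}.}
We answer both questions. Our main result, Theorem \ref{thm:main}, applies to every rating scale $G\subseteq[0,10]$ and every number $n\ge2$ of reviewers:
\begin{quote}
\emph{Consensus, consistency and strategy-proofness can be satisfied together, for every number of papers, if and only if $G$ has at most three grades.}
\end{quote}
Thus the impossibility of \cite{BDRS} needs no continuity and only four grades, and four cannot be lowered. On the scale $[0,10]$ it does not need consensus either (Theorem \ref{thm:four}).

Next we ask how much of consensus must be given up on a larger finite scale. Any positive error is enough, provided that the scale omits $0$ or $10$ (Theorem \ref{thm:loss}). The method we construct is a small perturbation of the minimum or of the maximum. We show that this is forced: as the scale becomes finer and the error tends to zero, these two rules are the only possible limits (Theorem \ref{thm:rigid}).

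We also prove the converse of the consistency theorem of \cite{BDRS}: $L(p,q)$ is consistent only if $p=q>1$, and for $p\ne q$ it is not even efficient. Finally, we carry the negative results over to reviewers who disagree on the criteria scores.

\paragraph{\underline{Related work}.}
The closest works are \cite{NSP,BDRS}, whose results we recall in Section \ref{sec:framework}. Kitch and Shah \cite{KS} have since studied the learning problem from a statistical point of view.

Strategy-proof rules have been characterized as generalized medians on the line \cite{Moulin}, for rich domains of separable preferences \cite{BJ}, and, under anonymity and continuity, in the Euclidean plane \cite{KR}. When every point of a Euclidean space is an admissible report, unanimity and strategy-proofness imply continuity. This was proved by Peters, van der Stel and Storcken \cite{PSS} in the plane and by Jia \cite{Jia} in all dimensions. In these works every outcome can itself be reported, which fails on a finite scale with real-valued scores. We use none of their theorems. We do use the standard devices of this literature, namely option sets \cite{BP} and moving a report toward the outcome (see \cite[Section 2]{Jia}).

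Separating equal medians is a familiar problem in majority judgment \cite{BL}, and Fabre \cite{Fabre} does it by adding a correction term to the median. Our constructions also add a correction term, but they have to keep exact strategy-proofness. One of them uses the logarithmic scoring rule of Good \cite{Good}.

\section{Framework}
\label{sec:framework}

There are reviewers $\mathcal R=\{1,\dots,n\}$ and papers $\mathcal P=\{1,\dots,m\}$, where $n,m\ge2$. A \emph{scale} is a nonempty set $G\subseteq[0,10]$, and its elements are called \emph{grades}. The scale in \cite{BDRS} is $[0,10]$. Reviewer $i$ gives every paper $a$ a score vector $\bar x_{ia}\in[0,10]^d$ and a recommendation $y_{ia}\in G$. Reviewers are monotonic: $\bar x_{ia}\le\bar x_{ib}$ coordinatewise implies $y_{ia}\le y_{ib}$. We call $y_i=(y_{ia})_{a\in\mathcal P}$ the \emph{report} of $i$, and $Y=(y_1,\dots,y_n)$ a \emph{profile}.

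An \emph{aggregation method} is any function that maps the data to a \emph{solution} $s\in[0,10]^m$. The scores $s_a$ need not be grades. We write $\|\cdot\|$ for the Euclidean norm and $\one$ for the all-ones vector.

\paragraph{\underline{The $L(p,q)$-aggregation method}.}
For $p,q\in[1,\infty)$, the $L(p,q)$ loss of a matrix $(e_{ia})$ of errors is
\[
\Big[\sum_{i\in\mathcal R}\Big(\sum_{a\in\mathcal P}|e_{ia}|^p\Big)^{q/p}\Big]^{1/q}.
\]
The method first picks a monotonic $\hat h:[0,10]^d\to[0,10]$ that minimizes the loss of the errors $y_{ia}-\hat h(\bar x_{ia})$. It then picks $s$ to minimize the loss of the errors $\hat h(\bar x_{ia})-s_a$. Ties go to the vector of least Euclidean norm.

\paragraph{\underline{Axioms}.}
Paper $a$ \emph{dominates} paper $b$ if some permutation $\pi$ of $\mathcal R$ satisfies $y_{ia}\ge y_{\pi(i)b}$ for all $i$. The domination is \emph{strict} if one of these inequalities is strict. The first three axioms come from \cite{NSP} and the fourth from \cite{BDRS}.

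\begin{axiom}[\textsc{Consensus}]
A paper $a$ that receives the grade $t$ from every reviewer has $s_a=t$.
\end{axiom}

\begin{axiom}[\textsc{Efficiency}]
If $a$ dominates $b$, then $s_a\ge s_b$.
\end{axiom}

\begin{axiom}[\textsc{Strategy-proofness}]
If replacing $y_i$ by another report changes the solution from $s$ to $s'$, then $\|s-y_i\|\le\|s'-y_i\|$.
\end{axiom}

\begin{axiom}[\textsc{Consistency}]
\textsc{Efficiency} holds, and $s_a>s_b$ if $a$ strictly dominates $b$.
\end{axiom}

We will use one standard consequence of \textsc{Strategy-proofness}. Suppose that two reports $y,y'$ of one reviewer lead to the solutions $s$ and $s+\Delta$, the other reports being fixed. Applying the axiom to each report and expanding the squares gives $2\Delta\cdot(y-s)\le\|\Delta\|^2\le2\Delta\cdot(y'-s)$. Hence
\begin{equation}\label{eq:sp}
\Delta\cdot(y'-y)\ge0,\qquad\text{and}\qquad \Delta\cdot(y'-s)>0\ \text{ if }\Delta\ne0.
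\end{equation}

\subsection{The Objectivity Assumption}

The \emph{Objectivity Assumption} says that $\bar x_{ia}$ does not depend on $i$. Following \cite{BDRS}, we then speak of the \emph{hidden scores setting}, and we regard a general method as a map $(G^m)^n\to[0,10]^m$. If the common score vectors are pairwise incomparable, then every profile is admissible. Whatever these vectors are, the solution of an efficient method is a monotonic function of them.

The following is known in this setting for $G=[0,10]$.

\begin{thm}[\cite{NSP,BDRS}]\label{thm:known}
Let $p,q\in[1,\infty)$.
\begin{enumerate}
\item $L(1,1)$ returns the left median of each paper's recommendations. It satisfies \textsc{Consensus}, \textsc{Efficiency} and \textsc{Strategy-proofness}. For $p>1$, $L(p,1)$ violates \textsc{Efficiency} \cite[Lemmas 5 and 6]{NSP}.
\item $L(p,q)$ satisfies \textsc{Consensus} if $p,q>1$, and \textsc{Consistency} if $p=q>1$ \cite[Theorem 3.1]{BDRS}.
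\item No continuous method satisfies \textsc{Consensus}, \textsc{Consistency} and \textsc{Strategy-proofness} \cite[Proposition 3.2]{BDRS}.
\end{enumerate}
\end{thm}

\section{The Hidden Scores setting}

Throughout this section the Objectivity Assumption holds. We first complete the analysis of the $L(p,q)$ family and then turn to arbitrary methods.

\subsection{Consistency}

The condition $p=q>1$ in Theorem \ref{thm:known} is necessary, and a single profile rules out all $p\neq q$.

\begin{proposition}\label{prop:lpq}
For $p,q\in[1,\infty)$, the $L(p,q)$-aggregation method satisfies \textsc{Efficiency} for all $n,m$ if and only if $p=q$. It satisfies \textsc{Consistency} for all $n,m$ if and only if $p=q>1$.
\end{proposition}

\begin{proof}
The positive statements are in Theorem \ref{thm:known}. The left median ties the recommendations $(0,0)$ and $(0,1)$, so $L(1,1)$ is not consistent.

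Let $p\ne q$. Take three papers with pairwise incomparable score vectors, and four reviewers with reports
\[
y_1=y_2=(0,1,0),\qquad y_3=(1,0,0),\qquad y_4=(1,0,1).
\]
The solution minimizes $E(s)=\sum_i\|y_i-s\|_p^q$ over $[0,10]^3$. The first two papers dominate each other, so it is enough to show that no minimizer has the form $(t,t,r)$.

Suppose that one does. At such a point the first two papers contribute $t^p+|1-t|^p$ to every $\|y_i-s\|_p^p$. Hence $(\frac12,\frac12,r)$ is also a minimizer. Put $A=2^{1-p}+r^p$ and $A'=2^{1-p}+|1-r|^p$. The derivative of $E$ there in the direction $(1,-1,0)$ is a positive multiple of
\[
2A^{q/p-1}-A^{q/p-1}-(A')^{q/p-1}.
\]
It must vanish, so $A=A'$ and $r=\frac12$. But at $(\frac12,\frac12,\frac12)$ the derivative of $E$ in the third coordinate is a positive multiple of $3-1$, a contradiction.
\end{proof}

Our main theorem says when \textsc{Strategy-proofness} can be added if all methods are allowed.

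\begin{thm}\label{thm:main}
Fix a scale $G$ and $n\ge2$. Methods satisfying \textsc{Consensus}, \textsc{Consistency} and \textsc{Strategy-proofness} exist for every number of papers if and only if $|G|\le3$.
\end{thm}

The two directions are Theorems \ref{thm:four} and \ref{thm:three}.

\subsection{Four grades}

Write $\two{\alpha}{\beta}$ for the vector with entry $\alpha$ on paper $1$ and entry $\beta$ on every other paper. A \emph{mirror profile} with grades $v<u$ is one in which some reviewer $i$ reports $\two uv$, another reviewer $j$ reports $\two vu$, and each remaining report is a multiple of $\one$. In a mirror profile any two papers dominate each other. An efficient method therefore returns some $c\one$, and we call $c$ the \emph{common score}.

One expects $c$ to lie between $v$ and $u$. Two intermediate grades are enough to exclude this.

\begin{lemma}\label{lem:mirror}
Let $v<w<w'<u$ be grades with
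\begin{equation}\label{eq:gap}
(m-1)(w'-w)\ge u-v.
\end{equation}
Under \textsc{Consistency} and \textsc{Strategy-proofness}, the common score of every mirror profile with grades $v,u$ lies outside $[v,u]$.
\end{lemma}

\begin{proof}
Suppose that $v\le c\le u$. We consider two deviations from the profile. After each of them papers $2,\dots,m$ still have identical recommendations, so the solution changes by a vector of the form $\Delta=\two\alpha\beta$.

First let $j$ replace $\two vu$ by $\two v{w'}$. Paper $1$ now strictly dominates the others, so $\alpha>\beta$. The first inequality in \eqref{eq:sp} gives $\beta\le0$. The second, together with $c\ge v$, gives
\[
0<\alpha(v-c)+(m-1)\beta(w'-c)\le\beta\big(v+(m-1)w'-mc\big).
\]
Hence $mc>v+(m-1)w'$.

Now return to the mirror profile and let $i$ replace $\two uv$ by $\two uw$. Paper $1$ is strictly dominated by the others, so $\alpha<\beta$. This time \eqref{eq:sp} gives $\beta\ge0$ and, since $c\le u$,
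\[
0<\alpha(u-c)+(m-1)\beta(w-c)\le\beta\big(u+(m-1)w-mc\big).
\]
Hence $mc<u+(m-1)w$. The two bounds on $mc$ contradict \eqref{eq:gap}.
\end{proof}

\begin{thm}\label{thm:four}
Let $n,m\ge2$.
\begin{enumerate}
\item If $G$ has grades $v<w<w'<u$ satisfying \eqref{eq:gap}, then no method satisfies \textsc{Consensus}, \textsc{Consistency} and \textsc{Strategy-proofness}.
\item If moreover $v=0$ and $u=10$, then no method satisfies \textsc{Consistency} and \textsc{Strategy-proofness}.
\item If $G=[0,10]$, then the conclusion of item 2 holds for every $m\ge2$.
\end{enumerate}
\end{thm}

\begin{proof}
For item 1, fix $i,j$ and consider mirror profiles with grades $v,u$. Let $c^-$ be the common score when all remaining reviewers report $v\one$, and $c^+$ the common score when they all report $u\one$. (For $n=2$ these profiles coincide.) If the remaining reviewers switch one at a time, every intermediate profile is a mirror profile, so \eqref{eq:sp} gives $c^-\le c^+$.

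In the first profile let $i$ switch to $v\one$. She changes only her recommendation for paper $1$, which becomes unanimous and gets the score $v$. By \eqref{eq:sp}, $v\le c^-$. In the second profile let $j$ switch to $u\one$. The same argument gives $c^+\le u$. Thus $c^-\in[v,u]$, contrary to Lemma \ref{lem:mirror}.

Item 2 follows from Lemma \ref{lem:mirror} because all scores lie in $[0,10]$.

For item 3, take a mirror profile with grades $0,10$ and common score $c$. Now $c$ is a grade, so we may replace the report of $i$ by $c\one$. She could obtain exactly $c\one$ by returning to her old report, so \textsc{Strategy-proofness} forces the new solution to be $c\one$. But $i$ and $j$ now give the grades $c,0$ to paper $1$ and the grades $c,10$ to paper $2$. Paper $2$ strictly dominates paper $1$, and \textsc{Consistency} fails.
\end{proof}

Any four grades satisfy \eqref{eq:gap} when $m$ is large, which proves one direction of Theorem \ref{thm:main}. Four papers suffice for four equally spaced grades, and three papers suffice for the scale $\{1,\dots,10\}$.

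\subsection{Three grades}

Our positive results start from a strategy-proof rule that produces ties, and break these ties with small bonuses.

Let $G$ be finite. A \emph{base rule} is a symmetric, non-decreasing function $\varphi:G^n\to\mathbb R$ with the following property: if replacing one argument $t$ by another grade changes the value from $\mu$ to $\mu'\ne\mu$, then $|\mu'-t|>|\mu-t|$. Given a profile $Y$, define $M(Y)\in\mathbb R^m$ by $M(Y)_a=\varphi(y_{1a},\dots,y_{na})$. A \emph{bonus} assigns a vector $B(y,M)\in\mathbb R^m$ to each pair $(y,M)$ of the form $(y_i,M(Y))$.

\begin{lemma}\label{lem:bonus}
Suppose that a base rule and a bonus satisfy the following conditions.
\begin{itemize}
\item[(B1)] If two reports $y,y'$ of one reviewer give the same $M$, the other reports being fixed, then either $B(y,M)=B(y',M)$ or
\[
(y-M)\cdot\big(B(y,M)-B(y',M)\big)>0.
\]
\item[(B2)] For each $M$ and all $a,b$ with $M_a=M_b$, there is a strictly increasing function $\psi$ such that $B(y,M)_a-B(y,M)_b=\psi(y_a)-\psi(y_b)$ whenever $B(y,M)$ is defined.
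\end{itemize}
Then for all sufficiently small $\varepsilon>0$, the map
\[
Y\ \longmapsto\ s=M(Y)+\varepsilon\sum_{i\in\mathcal R}B\big(y_i,M(Y)\big)
\]
satisfies \textsc{Consistency} and \textsc{Strategy-proofness}.
\end{lemma}

\begin{proof}
There are finitely many profiles, so it suffices to check that each required inequality holds for all small $\varepsilon$.

Let a reviewer replace her report $y$ by $y'$, and let $s'$ be the new solution. If $M$ changes, then no coordinate of $M$ gets closer to the corresponding coordinate of $y$, and at least one gets strictly farther. So $\|s'-y\|>\|s-y\|$ for small $\varepsilon$. If $M$ does not change, then neither do the bonuses of the other reviewers. By (B1), either $s'=s$ or
\[
\|s'-y\|^2-\|s-y\|^2=2\varepsilon\,(y-M)\cdot\big(B(y,M)-B(y',M)\big)+O(\varepsilon^2)>0.
\]

Now let $a$ dominate $b$, so that $M_a\ge M_b$. If $M_a>M_b$, then $s_a>s_b$ for small $\varepsilon$. Otherwise (B2) gives $s_a-s_b=\varepsilon\big(\sum_i\psi(y_{ia})-\sum_i\psi(y_{ib})\big)$. This is non-negative, and it is positive if the domination is strict.
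\end{proof}

Condition (B2) leaves us free to add a common amount, depending on the report, to the bonuses of all tied papers. This amount does not affect their ranking, but reviewers care about it. We use it in place of a payment to obtain (B1).

\begin{thm}\label{thm:three}
If $|G|\le3$, then for all $n,m\ge2$ some method satisfies \textsc{Consensus}, \textsc{Consistency} and \textsc{Strategy-proofness}.
\end{thm}

\begin{proof}
The axioms survive restriction to a smaller scale, so let $G=\{v,w,u\}$ with $v<w<u$. They also survive the reflection $t\mapsto10-t$, so assume $w-v\le u-w$. Choose $\rho$ with $0<\rho<u-w$, and such that $2\rho<w-t$ for every $t<w$ that is an average of at most $m$ grades, with repetitions allowed. In particular $2\rho<w-v$.

\smallskip
\emph{The base rule.} Let
\[
\varphi(t_1,\dots,t_n)=
\begin{cases}
t&\text{if all $t_i$ equal $t$},\\
w-\rho&\text{if they are not all equal and $v$ occurs},\\
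w+\rho/2&\text{if they are not all equal and $v$ does not occur}.
\end{cases}
\]
This function is symmetric. Its value is the least argument if all arguments agree, and otherwise a fixed number between the least argument and the next grade. It follows that $\varphi$ is non-decreasing.

For an argument $v$ or $u$, the remaining property of a base rule follows from monotonicity and $v\le\varphi\le u$. Consider an argument $w$. The three values closest to $w$ are, in strict order, $w$, $w+\rho/2$ and $w-\rho$, and the current value is one of them. If it is $w+\rho/2$, another argument is $u$, so $w$ cannot be reached. If it is $w-\rho$, another argument is $v$, so neither $w$ nor $w+\rho/2$ can be reached. Every change of value therefore increases the distance to $w$.

\smallskip
\emph{The bonus.} Fix $M$ and put $S=\{a:M_a=w-\rho\}$. For $a\notin S$ let $B(y,M)_a=y_a-M_a$.

Suppose that $S\neq\emptyset$. Given a report $y$, let $N$ and $T$ be the sets of papers in $S$ to which it gives $v$ and $u$, respectively, and let $\mu$ be its average over $S$. Put $\sigma=1$ if $\mu\ge w$ and $\sigma=-1$ otherwise. Put $\chi=1$ if $\mu\in\{w,u\}$ and $\chi=0$ otherwise. For $a\in S$ let
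\[
B(y,M)_a=\psi(y_a)+\sigma\Big(1-\frac{|T|}{|S|}\Big)+\zeta\chi,
\]
where $\psi(v)=-K$, $\psi(w)=0$ and $\psi(u)=1$. We will take $\zeta>0$ small and then $K>0$ large. Only finitely many conditions are imposed on them. Condition (B2) holds with this $\psi$ on $S$, and with the identity outside $S$.

\smallskip
\emph{Condition (B1).} Let $y,y'$ give the same $M$, and mark the quantities belonging to $y'$ with primes. If $a\notin S$ and $y_a\ne y'_a$, then $M_a=w+\rho/2$ and $\{y_a,y_a'\}=\{w,u\}$. Such a paper contributes $(y_a-M_a)(y_a-y_a')>0$ to the inner product in (B1). It remains to show that if $y$ and $y'$ differ on $S$, then either their bonuses agree on $S$ or
\[
\Gamma:=\sum_{a\in S}(y_a-M_a)\big(B(y,M)_a-B(y',M)_a\big)>0.
\]
Put $\alpha=w-v-\rho$ and $\beta=u-w+\rho$. On $S$, the difference $y_a-M_a$ equals $-\alpha$, $\rho$ or $\beta$, according to whether $y_a$ is $v$, $w$ or $u$. Its average over $S$ is $\sigma\omega$, where $\omega=|\mu-w+\rho|$. If $\mu<w$, the choice of $\rho$ gives $\rho<\omega\le\alpha<\beta$. Hence in all cases
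\[
\rho\le\omega\le\beta,\qquad \omega=\rho\iff\mu=w,\qquad\omega=\beta\iff\mu=u.
\]

If $N\ne N'$, then $\Gamma$ is an affine function of $K$ with slope
\[
\alpha|N\setminus N'|+\sum_{a\in N'\setminus N}(y_a-M_a)>0,
\]
so $\Gamma>0$ for large $K$.

If $N=N'$, then $T\ne T'$ and $\Gamma$ does not depend on $K$. Using $\sigma\sigma'\le1$, we get
\begin{align*}
\Gamma&=\beta|T\setminus T'|-\rho|T'\setminus T|+\omega(|S|-|T|)-\sigma\sigma'\omega(|S|-|T'|)\\
&\qquad+\zeta|S|\sigma\omega(\chi-\chi')\\
&\ge(\beta-\omega)|T\setminus T'|+(\omega-\rho)|T'\setminus T|+\zeta|S|\sigma\omega(\chi-\chi').
\end{align*}
The first two terms in the last line are non-negative. If one is positive, then $\Gamma>0$ for small $\zeta$. If both vanish, then either $\mu=w$ and $T\subsetneq T'$, or $\mu=u$ and $T'\subsetneq T$. In both cases $\sigma=\chi=1$ and $\mu'\ne\mu$. So $\Gamma>0$ unless $\{\mu,\mu'\}=\{w,u\}$.

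In that last case one of the reports equals $u$ throughout $S$. Thus $N=N'=\emptyset$, and the other report equals $w$ throughout $S$. Both bonuses then equal $1+\zeta$ on $S$. This proves (B1).

\smallskip
Lemma \ref{lem:bonus} now gives \textsc{Consistency} and \textsc{Strategy-proofness}. On a unanimous paper every bonus is zero, so \textsc{Consensus} holds. On any other paper $v<M_a<u$, so the score lies in $[0,10]$ for small $\varepsilon$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}. In the method just constructed, the score of a paper depends on the reviews of other papers. The next remark explains why.

\begin{remark}
On three grades $v<w<u$, no method of the form $s_a=\varphi(y_{1a},\dots,y_{na})$ is consistent and strategy-proof. \textsc{Consistency} makes $\varphi$ symmetric and strictly increasing. With all but two arguments fixed, we get $\varphi(w,v)<\varphi(u,v)=\varphi(v,u)<\varphi(w,u)$. If the middle value is at most $w$, a reviewer with grade $w$ who faces $v$ gains by reporting $u$. Otherwise she gains by reporting $v$ when she faces $u$.
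\end{remark}

\subsection{Approximate consensus}

Lemma \ref{lem:mirror} pushes the common score out of $[v,u]$, but it does not say how far. This suggests relaxing the first axiom.

\begin{axiom}[$\eta$-\textsc{Consensus}]
A paper $a$ that receives the grade $t$ from every reviewer has $|s_a-t|\le\eta$.
\end{axiom}

\begin{thm}\label{thm:loss}
Let $G$ be finite with $\{0,10\}\not\subseteq G$. For all $n,m\ge2$ and $\eta>0$, some method satisfies $\eta$-\textsc{Consensus}, \textsc{Consistency} and \textsc{Strategy-proofness}.
\end{thm}

\begin{proof}
By reflection we may assume $0\notin G$. Choose $\rho>0$ smaller than $\eta$, than $\min G$, and than half of every distance between distinct grades. Let $\varphi(t_1,\dots,t_n)=\min_it_i-\rho$.

This is a base rule. Its value is below every argument $t$, so lowering the value moves it away from $t$. Replacing $t$ can raise the value only if $t$ is the least argument. In that case the value moves from $t-\rho$ to a number larger than $t+\rho$.

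All coordinates of $y-M$ are positive, so we can define
\[
\theta_a=\frac{y_a-M_a}{\sum_b(y_b-M_b)},\qquad B(y,M)_a=\log\theta_a.
\]
Condition (B2) holds with $\psi(t)=\log(t-M_a)$. If $\theta'$ is obtained from $y'$ in the same way, then
\[
(y-M)\cdot\big(B(y,M)-B(y',M)\big)=\Big(\sum_b(y_b-M_b)\Big)\sum_a\theta_a\log\frac{\theta_a}{\theta'_a}.
\]
Since $\theta,\theta'$ are probability vectors, Gibbs' inequality shows that this is positive unless $\theta=\theta'$. So (B1) holds and Lemma \ref{lem:bonus} applies. For small $\varepsilon$, each $s_a$ lies in $[0,10]$ and within $\eta$ of $\min_iy_{ia}$.
\end{proof}

Theorems \ref{thm:four}, \ref{thm:three} and \ref{thm:loss} also settle the problem without any consensus requirement. On a finite scale, \textsc{Consistency} and \textsc{Strategy-proofness} are compatible for every $m$ if and only if $|G|\le3$ or $\{0,10\}\not\subseteq G$.

The method of Theorem \ref{thm:loss} follows the harshest reviewer of each paper, and its reflection follows the most generous one. A committee would probably prefer something near the median. On fine scales there is no such option.

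\begin{thm}\label{thm:rigid}
For all $n\ge2$, $m\ge3$ and $\eta>0$ there is $\delta>0$ with the following property. Let $G$ be a finite scale that has a grade within $\delta$ of each point of $[0,10]$. If a method on $G$ satisfies $\delta$-\textsc{Consensus}, \textsc{Consistency} and \textsc{Strategy-proofness}, then either
\[
|s_a-\min_iy_{ia}|\le\eta\ \text{ for all $Y,a$},\qquad\text{or}\qquad|s_a-\max_iy_{ia}|\le\eta\ \text{ for all $Y,a$}.
\]
\end{thm}

The proof is in Appendix A.

\section{The Non-Hidden Scores setting}

We now drop the Objectivity Assumption. As in \cite{BDRS}, paper $a$ dominates $b$ \emph{under score vectors} if a single permutation $\pi$ gives $\bar x_{ia}\ge\bar x_{\pi(i)b}$ and $y_{ia}\ge y_{\pi(i)b}$ for all $i$. The domination is strict if these are not all equalities. \textsc{Efficiency with score vectors} requires $s_a\ge s_b$ for such a pair, and \textsc{Consistency with score vectors} requires $s_a>s_b$ in the strict case.

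\subsection{Failure of the axioms for every method}

Theorems 4.1 and 4.4 of \cite{BDRS} exhibit failures of strategy-proofness and consistency for $L(p,q)$ in this setting. Their authors point out that these failures might be due to that particular method. At least one failure occurs for every efficient method.

\begin{thm}
Under the hypotheses of item 2 or item 3 of Theorem \ref{thm:four}, no method satisfies \textsc{Efficiency with score vectors}, \textsc{Consistency with score vectors} and \textsc{Strategy-proofness}. This holds for every $d\ge1$, even if score vectors cannot be misreported.
\end{thm}

\begin{proof}
Fix the score vectors as follows. On every criterion, reviewer $i$ gives the scores $\two10$, reviewer $j$ gives $\two01$, and the others give $0$ to every paper. Consider the reports used in Lemma \ref{lem:mirror} with $v=0$ and $u=10$, and those used in item 3 of Theorem \ref{thm:four}. Each is monotonic with respect to its author's score vectors.

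In those proofs, a domination between two of the papers $2,\dots,m$ is witnessed by the identity. A domination between paper $1$ and another paper is witnessed by the transposition of $i$ and $j$; in item 3 this uses $0\le c\le10$. These permutations match equal score vectors. So every domination used is a domination under score vectors, and the strict ones remain strict. Both proofs therefore apply unchanged.
\end{proof}

\subsection{Efficiency with score vectors}

Proposition 4.3 of \cite{BDRS} asserts that $L(p,q)$ satisfies \textsc{Efficiency with score vectors} for all $p,q>1$. Its proof assumes \textsc{Efficiency} in the hidden scores setting, which fails for $p\ne q$ by Proposition \ref{prop:lpq}. The correct range is the following.

\begin{proposition}
For $p,q\in[1,\infty)$, the $L(p,q)$-aggregation method satisfies \textsc{Efficiency with score vectors} for all $n,m$ if and only if $p=q$.
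\end{proposition}

\begin{proof}
For $p=q$ the argument of \cite{BDRS} works. If $a$ dominates $b$ under score vectors, then the values $\hat h(\bar x_{ia})$ dominate the values $\hat h(\bar x_{ib})$. The second step of the method is efficient by Theorem \ref{thm:known}.

For $p\ne q$, take the profile in Proposition \ref{prop:lpq}, with $d=1$ and $\bar x_{ia}=y_{ia}$. The first step attains zero loss and changes no recommendation. The second step minimizes $E$, so $s_1\ne s_2$. Yet papers $1$ and $2$ dominate each other under score vectors.
\end{proof}

\section{Conclusions}

The trade-off found in \cite{BDRS} depends on the review form. With the grades reject, borderline and accept, all four of the original axioms can hold. A fourth grade makes this impossible. On $\{1,\dots,10\}$ an arbitrarily small error in consensus restores compatibility, but on fine scales it does so only for methods that follow an extreme reviewer.

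The positive results are existence theorems. Their bonuses are very small, and they are tailored to the Euclidean distance in the definition of strategy-proofness. Two quantitative questions remain. We have not determined which finite scales admit all the axioms when there are too few papers for \eqref{eq:gap} to hold. Also, the proof of Theorem \ref{thm:rigid} uses compactness and gives no explicit $\delta$.

\section*{Appendix A}

We prove Theorem \ref{thm:rigid} by identifying the methods on $[0,10]$ that can arise as limits.

\subsection*{A.1\quad The limiting methods}

\begin{lemma}\label{lem:limit}
Let $F$ be a method on $G=[0,10]$ that satisfies \textsc{Consensus}, \textsc{Efficiency} and \textsc{Strategy-proofness}. Suppose that no mirror profile with grades $v<u$ has its common score in the open interval $(v,u)$. Then $F$ is the coordinatewise minimum or the coordinatewise maximum.
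\end{lemma}

\begin{proof}
\emph{Step 1. If $F(Y)=z$, then moving a report along the segment toward $z$ keeps the solution equal to $z$.} Let the report move from $y$ to $y'\ne y$, and let $z'$ be the new solution. Two applications of \textsc{Strategy-proofness} give
\[
\|z-y\|\le\|z'-y\|\le\|z'-y'\|+\|y'-y\|\le\|z-y'\|+\|y'-y\|=\|z-y\|.
\]
Equality holds throughout, so $z'-y'$ has the same direction and length as $z-y'$.

\smallskip
\emph{Step 2. We have $\min_iy_{ia}\le F(Y)_a\le\max_iy_{ia}$.} Suppose that $F(Y)_a<t=\min_iy_{ia}$. Move each report toward $F(Y)$ until its coordinate $a$ equals $t$. The solution does not change, contrary to \textsc{Consensus}. The upper bound is symmetric.

\smallskip
Fix a reviewer $i$. Let $g(x,y)$ be the solution when she reports $x$ and everybody else reports $y$. Then $g$ is a two-reviewer method that satisfies \textsc{Consensus} and \textsc{Strategy-proofness}. For the second argument, the latter follows by changing the reports $y$ one at a time and chaining the inequalities. Steps 1 and 2 therefore apply to $g$. Write $\mathrm{box}(y,z)$ for the axis-parallel box with opposite corners $y$ and $z$.

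\smallskip
\emph{Step 3. If $g(x,y)=z$, then $g(x',y)=x'$ for all $x'\in\mathrm{box}(y,z)$, and $g(x,y')=y'$ for all $y'\in\mathrm{box}(x,z)$.} The two claims have the same proof, so we prove the first. For $t\in[0,1]$ put
\[
x(t)=z+t(x'-z),\qquad D(t)=\|x(t)-g(x(t),y)\|^2.
\]
Step 1 gives $D(0)=0$. In each coordinate, $x(t)$ moves toward $y$, and $g(x(t),y)$ lies between $x(t)$ and $y$ by Step 2. Hence $\big(x(t)-g(x(t),y)\big)\cdot(x'-z)\le0$. For $0<h\le1-t$, \textsc{Strategy-proofness} then gives
\[
D(t+h)\le\|x(t+h)-g(x(t),y)\|^2\le D(t)+h^2\|x'-z\|^2.
\]
Taking $k$ steps of size $1/k$ yields $D(1)\le\|x'-z\|^2/k$ for every $k$. So $D(1)=0$.

\smallskip
Say that $i$ \emph{cannot raise} $t$ if $g(x,y)_b\le t$ for all $x,y,b$ with $y_b\le t$. Say that she \emph{cannot lower} $t$ if $g(x,y)_b\ge t$ for all $x,y,b$ with $y_b\ge t$.

\smallskip
\emph{Step 4. If $F(Y)_a=t<y_{ia}$ for some $Y$ and $a$, then $i$ cannot raise $t$. Symmetrically, if $F(Y)_a=t>y_{ia}$, then she cannot lower $t$.} Put $x=y_i$ and $z=F(Y)$. Step 1 gives $g(x,z)=z$.

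We first treat $b=a$. Suppose that $y'_a\le t<g(x',y')_a$. By Step 1 we may assume $y'_a=t$. Let $e_a$ be the unit vector of paper $a$, and choose $\tau>0$ with $t+\tau<\min\{x_a,g(x',y')_a\}$. By Step 3, the point $r=y'+\tau e_a$ satisfies $g(r,y')=r$.

Let $z'=g(r,z)$. By Step 2, $t\le z'_a\le t+\tau$. The point $r'=y'+(z_a'-t)e_a$ lies in $\mathrm{box}(r,z')$, so $g(r,r')=r'$. \textsc{Strategy-proofness} in the second argument gives
\[
\tau=\|r-y'\|\le\|r'-y'\|=z'_a-t.
\]
Thus $z+\tau e_a\in\mathrm{box}(z,z')$, and Step 3 gives $g(z+\tau e_a,z)=z+\tau e_a$. This point is closer to $x$ than $g(x,z)=z$ is, a contradiction.

For any other paper $b$, consider $g(10\cdot\one,t\one)$. Its coordinate $a$ equals $t$, by Step 2 and the case just treated. By \textsc{Efficiency} its coordinate $b$ also equals $t$, and $t<10$. So the hypothesis of this step holds for paper $b$, and the same argument applies.

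\smallskip
\emph{Step 5. For $0<t<10$, no reviewer is unable both to raise and to lower $t$.} Otherwise, for such a reviewer $i$, we have $g(x,t\one)=t\one$ for all $x$. Choose $v<t<u$ in $[0,10]$ with $v+(m-1)u=mt$. Consider the mirror profile in which $i$ reports $\two uv$, some $j$ reports $\two vu$, and the others report $t\one$. Reviewer $j$ can obtain $t\one$ by reporting it. This is the unique multiple of $\one$ nearest to $\two vu$. The common score is therefore $t$, contrary to the hypothesis.

\smallskip
\emph{Step 6.} Call a reviewer \emph{low} if she cannot raise $0$, and \emph{high} if she cannot lower $10$. If $i$ is low, then $g(10\cdot\one,0)=0$. Step 3 gives $g(10\cdot\one,t\one)=t\one$, so by Step 4 she cannot raise any $t<10$. Likewise, a high reviewer cannot lower any $t>0$. By Step 5, nobody is both low and high.

Given any two reviewers, let them play the roles of $i$ and $j$ in a mirror profile with grades $0,10$. Its common score is $0$ or $10$. By Step 4, they are both low or both high. Hence all reviewers are low or all are high.

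Suppose that all are low, and that $F(Y)_a=t>y_{ia}$. By Step 4, $i$ cannot lower $t$. This contradicts Step 5 if $t<10$, and makes $i$ high if $t=10$. Therefore $F(Y)_a\le\min_iy_{ia}$, and equality holds by Step 2. If all are high, the symmetric argument gives the maximum.
\end{proof}

\subsection*{A.2\quad Passing to the limit}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Suppose that the theorem fails for some $n,m,\eta$. For each $k$ choose a scale $G_k$ and a method $f_k$ that form a counterexample with $\delta=1/k$. Let $r_k$ round a number to the nearest grade of $G_k$, with ties rounded down, and apply it to vectors and profiles entry by entry. It is non-decreasing and moves each number by at most $1/k$. All limits below are taken along one fixed non-principal ultrafilter, so every bounded sequence has a limit.

Define $F(Y)=\lim_kf_k(r_k(Y))$. Rounding preserves unanimity and domination, and weak inequalities pass to the limit. So $F$ satisfies \textsc{Consensus}, \textsc{Efficiency} and \textsc{Strategy-proofness}.

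Given $v<u$, choose $v<w<w'<u$ with $2(w'-w)>u-v$. Since $m\ge3$, for large $k$ the four rounded numbers are distinct and satisfy \eqref{eq:gap}. By Lemma \ref{lem:mirror}, $F$ satisfies the remaining hypothesis of Lemma \ref{lem:limit}. By symmetry we may assume that $F$ is the coordinatewise minimum.

We claim that
\begin{equation}\label{eq:uniform}
\lim_kf_k(Y_k)=F\big(\lim_kY_k\big)
\end{equation}
for every sequence of profiles $Y_k$ on $G_k$. Call a reviewer \emph{regular} if her reports have the form $r_k(x)$ for a fixed $x$. We use induction on the number of irregular reviewers. If there are none, \eqref{eq:uniform} is the definition of $F$.

Otherwise let $j$ be irregular and let $y$ be the limit of her reports. Let $\mu$ be the coordinatewise minimum of the limits of the other reports, and put $z=\lim_kf_k(Y_k)$. By induction, if her reports are replaced by $r_k(x)$, then the solutions tend to $\min(x,\mu)$.

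First take $x=z$, and let $j$ consider deviating from $r_k(z)$ to her report in $Y_k$. In the limit, \textsc{Strategy-proofness} gives $\|\min(z,\mu)-z\|\le0$, so $z\le\mu$. Next take $x=y$, and let her consider deviating from her report in $Y_k$ to $r_k(y)$. This gives $\|z-y\|\le\|\min(y,\mu)-y\|$. Among the vectors that are at most $\mu$, the unique one nearest to $y$ is $\min(y,\mu)$. Hence $z=\min(y,\mu)$, which proves \eqref{eq:uniform}.

Each $f_k$ is a counterexample, so there are profiles $Y_k$ with $\|f_k(Y_k)-F(Y_k)\|>\eta$. Since the minimum is continuous, this contradicts \eqref{eq:uniform}.
\end{proof}

\end{document}
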